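\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\FL}{\mathcal{F}_{\mathrm{Lloyd}}}
\newcommand{\FH}{\mathcal{F}_{\mathrm{Hart}}}

\title{A Short Proof that Lloyd's Algorithm Stalls in High Dimensions\\ and Hartigan's Algorithm Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lederman et al.\ (2026) proved that, for a noisy two-component Gaussian mixture in high dimensions, nearly every partition is a fixed point of Lloyd's $k$-means algorithm, while no incorrect partition is a fixed point of Hartigan's. We give a short, self-contained proof of both statements, including their explicit probability bounds. It rests on an elementary estimate for the sign of an inner product and needs no optimization or differentiation. It also yields more. For $n$ samples with noise variance $\sigma^2>n$, the dimension that provably suffices drops from order $n^3$ to $n^2$ for Lloyd's algorithm and, when the classes have comparable sizes, from $n^3\sigma^4$ to $n\sigma^4$ for Hartigan's.
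\end{abstract}

\section{Introduction}

The $k$-means problem is to group data so that the samples lie close to their group averages. Two classical local methods address it. The algorithm of \citet{lloyd} sends every sample to its nearest centroid. The algorithm of \citet{hartigan} moves one sample at a time, whenever the move lowers the loss.

In high dimensions these similar rules behave very differently. \citet{lederman} exhibited a regime in which Lloyd's algorithm returns its initialization and Hartigan's algorithm recovers the true classes. In this paper we give a simpler proof of their theorem.

\subsection{Main Results}

The full statements of \citet{lederman} are their Corollaries 3.8 and 3.12, which their Theorem 1.1 summarizes informally. (We cite the arXiv version of February 2026.) We recover the two full statements, with no loss in hypotheses or constants, as Corollaries~\ref{cor:lloyd}(a) and~\ref{cor:hart}(a). The next theorem collects parts (b) of those corollaries.

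\begin{theorem}[Lloyd vs.\ Hartigan at high noise]\label{thm:main}
Draw $n\ge6$ samples in $\mathbb{R}^d$ from a mixture of two Gaussians with standard normal centers and noise variance $\sigma^2>n$. Let $R$ be the fraction of samples in the smaller class. Write $\FL$ for the event that Lloyd's algorithm fixes every partition, and $\FH$ for the event that Hartigan's algorithm fixes some incorrect partition. Then
\begin{align}
1-\PP(\FL)&\le 2^n n\Bigl(1-\frac1{8n+16}\Bigr)^{d/2}\le 2^n n\Bigl(1-\frac1{n^2}\Bigr)^{d/4},\label{eq:mainL}\\
\PP(\FH)&\le 2^n\Bigl(1-\frac{R^4}{6\sigma^4}\Bigr)^{d/4}.\label{eq:mainH}
\end{align}
Hence, as $n\to\infty$, we have $\PP(\FL)\to1$ if $d\ge16n(n+2)$, and $\PP(\FH)\to0$ if $d\ge24n\sigma^4/R^4$.
\end{theorem}

The informal theorem of \citet{lederman} states \eqref{eq:mainH}, up to a constant factor, with $1/4$ in place of $R^4/6$. That form does not follow from their Corollary 3.12, which needs $d$ of order $n^3\sigma^4$ even for equal classes. Proposition~\ref{prop:constant} shows that it is true for equal classes and false for arbitrary class sizes, so some dependence on $R$ is necessary. This proposition is a supplement, and the other results do not use it.

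\subsection{Prior Art}

\citet{telgarsky} showed that Hartigan's stopping condition is stricter than Lloyd's. \citet{slonim} described noisy problems in which random partitions trap Lloyd's algorithm but not Hartigan's. The Lloyd half of the theorem originates with \citet{silva}, and the Hartigan half with \citet{lederman}. The result has since motivated new algorithms \citep{balanov,pfeffer}, but we know of no proof other than the original one.

That proof finds the chi-squared law of each of two squared distances, decouples the two by Cauchy--Schwarz, and optimizes a Chernoff bound. For Lloyd's algorithm it then identifies extremal configurations and proves, by differentiation, that the bound is monotone in the two scales and the two cluster sizes, and that the noise threshold is monotone too. We replace this with one covariance formula and one bound in terms of a correlation coefficient.

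We keep three ideas from \citet{lederman}: the union bound over partitions, the cancellation of the mean noise contribution by Hartigan's weights, and the choice of an underrepresented class in a mixed cluster, with the elementary estimates that accompany it. Our sign estimate is a classical bound on the measure of a spherical cap. The same probability appears as the flipping probability of a random projection in \citet{durrant}. What is new here is its application to the two stopping rules, and the averaging of Hartigan's rule over a group of samples.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and use the Euclidean norm and inner product throughout.

\subsection{The Observational Model}

\begin{model}[Two-component isotropic mixture]\label{model}
The set $[n]$ is divided into two nonempty \emph{classes}, with labels $z_i\in\{1,2\}$. The samples are $x_i=\mu^\star_{z_i}+\xi_i$, where $\mu_1^\star,\mu_2^\star\sim\mathcal N(0,\tau^2I_d)$ and $\xi_1,\dots,\xi_n\sim\mathcal N(0,\sigma^2I_d)$ are independent and $\sigma,\tau>0$. The smaller class has $Rn$ elements, so $R\le1/2$.
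\end{model}

All results below refer to this model. We treat the labels as fixed. Random labels that are independent of the centers and noise are handled by conditioning.

\subsection{The $k$-Means Problem}

A \emph{partition} splits $[n]$ into two nonempty \emph{clusters} $C,C'$, with sizes $c,c'$ and centroids (sample averages) $\mu,\mu'$. It is \emph{correct} if the clusters are the classes. Its loss is the sum of the squared distances from the samples to their own centroids. We set
\[
h=\frac1c+\frac1{c'}=\frac n{cc'}\ge\frac4n .
\]

\subsubsection{Lloyd's Algorithm}

Lloyd's algorithm assigns each sample to a nearest centroid and then recomputes the centroids. However ties are broken, a sample $i\in C$ can move only if
\begin{equation}\label{eq:lloydrule}
\|x_i-\mu'\|^2-\|x_i-\mu\|^2=\langle\mu-\mu',\,2x_i-\mu-\mu'\rangle\le0 .
\end{equation}

\subsubsection{Hartigan's Algorithm}

Hartigan's algorithm skips singleton clusters. For $c\ge2$, it moves $i\in C$ when $\frac c{c-1}\|x_i-\mu\|^2>\frac{c'}{c'+1}\|x_i-\mu'\|^2$. Thus $i$ stays exactly when
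\begin{equation}\label{eq:hartrule}
(1+\eta)\|x_i-\mu\|^2\le\|x_i-\mu'\|^2,\qquad \eta=\frac{n}{(c-1)c'}=\frac{h}{1-1/c}\ge h .
\end{equation}
For either algorithm, a \emph{fixed point} is a partition in which no sample moves.

\subsection{Approximately Balanced Partitions}

\begin{definition}[\citealp{lederman}]
For $q>0$, put $m=(n+q\sqrt n)/2$. A partition is \emph{$q$-approximately balanced} if both cluster sizes lie strictly between $2$ and $m$.
\end{definition}

The lower bound $c,c'>n-m$ in the original definition is automatic. No such partition exists unless $n\ge6$.

\section{Analytical Apparatus}

For each algorithm, we reduce the unwanted event to a nonpositive inner product between two positively correlated Gaussian vectors. It then remains to bound their correlation from below.

\subsection{Contrasts and Their Inner Products}

A \emph{contrast} is a random vector $X_w=\sum_k w_kx_k$ whose deterministic weights satisfy $\sum_kw_k=0$. For contrasts, $\Var$ and $\Cov$ refer to a single coordinate. The following two lemmas are proved in Appendix~\ref{app:standard}.

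\begin{lemma}[Covariance]\label{lem:cov}
Contrasts are centered and jointly Gaussian, and they are i.i.d.\ across the $d$ coordinates. If $T$ is either class and $w(T)=\sum_{k\in T}w_k$, then
\[
\Cov(X_w,X_{\tilde w})=\sigma^2\langle w,\tilde w\rangle+2\tau^2\,w(T)\,\tilde w(T).
\]
\end{lemma}

\begin{lemma}[Sign of an inner product]\label{lem:sign}
If two contrasts $U,V$ have correlation $r>0$, then
\begin{equation}\label{eq:sign}
\PP(\langle U,V\rangle\le0)\le(1-r^2)^{d/2}.
\end{equation}
In particular, for contrasts $u,v$ with $\Var u>\Var v$,
\begin{equation}\label{eq:norms}
\PP(\|u\|\le\|v\|)\le(1-\delta^2)^{d/2},\qquad\delta=\frac{\Var u-\Var v}{\Var u+\Var v}.
\end{equation}
\end{lemma}

\subsection{Analysis of Lloyd's Algorithm}

Noise contributes $\sigma^2h$ to the covariance of the two vectors in \eqref{eq:lloydrule}, because a sample pulls its own centroid toward itself. The signal subtracts at most $2\tau^2(1-1/c)^2$. When the noise term is the larger, the sample is unlikely to move.

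\begin{theorem}[Lloyd's algorithm: one sample]\label{thm:lloyd}
Fix a partition and $i\in C$. If $2\tau^2(1-1/c)^2\le\theta\sigma^2h$ for some $0\le\theta<1$, then
\[
\PP(\text{Lloyd's algorithm moves } i)\le\Bigl(1-\frac{(1-\theta)^2}{2n+4}\Bigr)^{d/2}.
\]
\end{theorem}

The bound does not involve the cluster sizes, so it can be summed over partitions directly.

\begin{corollary}[Main result for Lloyd's algorithm]\label{cor:lloyd}
Let $\tau=1$.
\begin{enumerate}
\item[(a)] Let $q>1$, $\beta>1$ and $\sigma=\beta(m-1)/\sqrt m$. The probability that some $q$-approximately balanced partition is not a fixed point is at most $2^nn\rho_q^{d/2}$, where
\[
\rho_q=\frac{\sigma^2m(m^2-1)(m\sigma^2+2m-2)}{\bigl(m^2\sigma^2+(m-1)^2\bigr)^2}\in(0,1).
\]
\item[(b)] If $\sigma^2>n\ge6$, then \eqref{eq:mainL} holds.
\end{enumerate}
\end{corollary}

In part (a), $\sigma$ and $\rho_q$ are those of \citet[Theorem 3.6]{lederman}, rewritten using $2m=n+q\sqrt n$. Their Corollary 3.8 has the weaker exponent $d/4$. The proofs are in Appendix~\ref{app:lloyd}.

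\subsection{Analysis of Hartigan's Algorithm}

At a fixed point, \eqref{eq:hartrule} holds for every sample of $C$. We average it over the samples of the underrepresented class, which preserves the signal and reduces the noise.

\begin{theorem}[Hartigan's algorithm: one partition]\label{thm:hart}
Each incorrect partition is a fixed point with probability at most $n(1-\delta_0^2)^{d/2}$, where
\[
\frac1{\delta_0}=n+\min\Bigl\{\frac n4,\,2\Bigr\}\frac{\sigma^2}{R^2\tau^2}.
\]
\end{theorem}

\begin{corollary}[Main result for Hartigan's algorithm]\label{cor:hart}
\leavevmode
\begin{enumerate}
\item[(a)] For all $\sigma,\tau>0$,
\[
\PP(\FH)\le2^n\rho_h^{d/4},\qquad\rho_h=1-\Bigl(\frac{4\tau^2R^2}{n(3\tau^2+\sigma^2)}\Bigr)^2 .
\]
\item[(b)] If $\tau=1$ and $\sigma^2>n$, then \eqref{eq:mainH} holds.
\end{enumerate}
\end{corollary}

Part (a) is Corollary 3.12 of \citet{lederman}. The proofs are in Appendix~\ref{app:hart}. Our last statement, proved in Appendix~\ref{app:constant}, concerns the constant in their informal theorem.

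\begin{proposition}[The constant $1/4$]\label{prop:constant}
Let $\tau=1$ and $\sigma^2>n$.
\begin{enumerate}
\item[(a)] If the classes have equal sizes, then $\PP(\FH)\le9\cdot2^n\bigl(1-\frac1{4\sigma^4}\bigr)^{d/4}$.
\item[(b)] If $n\ge12$ is even and one class is a singleton, then
\[
\liminf_{d\to\infty}\frac1d\log\PP(\FH)\ge-\frac9{4n^2\sigma^4}>-\frac1{16\sigma^4}.
\]
In this case the bound in (a) fails for large $d$, whatever constant replaces $9$.
\end{enumerate}
\end{proposition}

\section{Discussion and Conclusions}

The two distances that Lloyd's algorithm compares share the noise of the sample, and so they are strongly dependent. Writing their difference as an inner product takes this dependence into account. This shortens the proof and also gains a factor of order $n$ in the dimension. For Hartigan's algorithm, the gain comes from using many stopping conditions together. Since each Hartigan move lowers the loss, the algorithm terminates, and outside $\FH$ it ends at the correct partition from every initialization.

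We have not optimized the constants or the power of $R$, and we make no claim about mixtures with more than two components.

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendices~\ref{app:standard}--\ref{app:hart} contain the complete proof of the main results. Appendix~\ref{app:constant} proves only the supplementary Proposition~\ref{prop:constant}.

\section{Standard Results}\label{app:standard}

We use two facts about a standard normal variable $g$: $\PP(g\ge t)\le e^{-t^2/2}$ for $t\ge0$, and $\EE e^{-\lambda g^2/2}=(1+\lambda)^{-1/2}$ for $\lambda>-1$.

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Say $T$ has label $1$. The weights sum to zero, so $X_w=w(T)(\mu_1^\star-\mu_2^\star)+\sum_kw_k\xi_k$. The claims follow from independence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Scale $U$ and $V$ to unit variance. The case $r=1$ is trivial. Otherwise $V=rU-\sqrt{1-r^2}\,Z$, with $Z\sim\mathcal N(0,I_d)$ independent of $U$. Put $t=r/\sqrt{1-r^2}$. Given $U$, the variable $g=\langle Z,U\rangle/\|U\|$ is standard normal, so
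\[
\PP(\langle U,V\rangle\le0)=\PP(g\ge t\|U\|)\le\EE e^{-t^2\|U\|^2/2}=(1+t^2)^{-d/2}=(1-r^2)^{d/2}.
\]
For \eqref{eq:norms}, take $U=u-v$ and $V=u+v$. Their covariance is $\Var u-\Var v$, and the arithmetic mean of their variances is $\Var u+\Var v$. Hence $r\ge\delta$.
\end{proof}

\section{Lloyd's Algorithm Proofs}\label{app:lloyd}

\begin{proof}[Proof of Theorem~\ref{thm:lloyd}]
Let $T$ be the class not containing $i$, and put $p=|C\cap T|/c$ and $p'=|C'\cap T|/c'$. Since $p\le1-1/c$, the hypothesis gives $2\tau^2p^2\le\theta\sigma^2h$. Set $U=\mu-\mu'$, $V=2x_i-\mu-\mu'$ and $H=\sigma^2h+2\tau^2p'^2$. By Lemma~\ref{lem:cov},
\begin{align*}
\Cov(U,V)&=\sigma^2h+2\tau^2(p'^2-p^2)\ \ge\ (1-\theta)H,\\
\Var U&=\sigma^2h+2\tau^2(p-p')^2\ \le\ 2H,\\
\Var V&=\sigma^2(4-4/c+h)+2\tau^2(p+p')^2\ \le\ (n+2)H.
\end{align*}
The last line uses $4-4/c\le4(n-1)/n\le(n-1)h$ and $(p+p')^2\le2p^2+2p'^2$. Thus $r>0$ and $r^2\ge(1-\theta)^2/(2n+4)$. Apply \eqref{eq:sign} to \eqref{eq:lloydrule}.
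\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lloyd}]
We sum the bound of Theorem~\ref{thm:lloyd} over at most $2^nn$ pairs of a partition and a sample.

(a) Take $\theta=\beta^{-2}$. Substituting $m\sigma^2=\beta^2(m-1)^2$ gives
\[
\rho_q=\frac{(m\beta^2+\beta^2)(m\beta^2+2-\beta^2)}{(m\beta^2+1)^2}=1-\frac{(1-\theta)^2}{(m+\theta)^2}.
\]
The hypothesis of the theorem holds because $c,c'<m$ implies $2(1-1/c)^2\le2(1-1/m)^2=2\theta\sigma^2/m\le\theta\sigma^2h$. We may assume $n\ge6$. Then $m>n/2+1$, so $(m+\theta)^2>(n+2)^2/4\ge2n+4$. Each term of the sum is therefore at most $\rho_q^{d/2}$.

(b) Here $\sigma^2h>4$, so $\theta=1/2$ works for every partition. This gives the first inequality in \eqref{eq:mainL}. For the second, $x=1/(8n+16)$ satisfies $(1-x)^2\le1-1.9x\le1-n^{-2}$ when $n\ge6$.
\end{proof}

\section{Hartigan's Algorithm Proofs}\label{app:hart}

\begin{proof}[Proof of Theorem~\ref{thm:hart}]
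An incorrect partition has a cluster $C$ that meets both classes. Choose a class $T$ whose share of $C$ is at least its share of $[n]$. Then
\[
p=\frac{|C\cap T|}c\ \ge\ \pi=\frac{|T|}n\ \ge\ p'=\frac{|C'\cap T|}{c'} .
\]
Let $A=C\setminus T$, with size $a=c(1-p)\ge1$ and centroid $y$.

\emph{Step 1: Averaging.} At a fixed point, the average of \eqref{eq:hartrule} over $A$ reads
\begin{equation}\label{eq:average}
(1+\eta)\|y-\mu\|^2+\frac\eta a\sum_{i\in A}\|x_i-y\|^2\le\|y-\mu'\|^2 .
\end{equation}
Define the contrasts
\[
u_i=\sqrt{1+\eta}\,(y-\mu)+\sqrt\eta\,(x_i-y),\qquad v=y-\mu'.
\]
Since $\sum_{i\in A}(x_i-y)=0$, the left side of \eqref{eq:average} is the average of $\|u_i\|^2$ over $A$. So $\|u_i\|\le\|v\|$ for some $i\in A$.

\emph{Step 2: Variances.} The weights of $y-\mu$ and $x_i-y$ are orthogonal, with squared norms $1/a-1/c$ and $1-1/a$. Put $N=1/a+1/c'$. Lemma~\ref{lem:cov} and $\eta(1-1/c)=h$ give
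\[
\Var u_i=\sigma^2N+2\tau^2(1+\eta)p^2,\qquad\Var v=\sigma^2N+2\tau^2p'^2 .
\]
Their difference is $2\tau^2G$, where $G=\eta p^2+p^2-p'^2\ge\pi^2(\eta+p-\pi)>0$. By \eqref{eq:norms} and a union bound over $A$,
\begin{equation}\label{eq:delta}
\PP(\text{fixed point})\le n(1-\delta^2)^{d/2},\qquad\frac1\delta=1+\frac{2p'^2}G+\frac{\sigma^2}{\tau^2}\cdot\frac NG .
\end{equation}

\emph{Step 3: Uniform bound.} First, $1+2p'^2/G\le1+2/\eta\le1+n/2\le n$. Next,
\begin{gather*}
N\le1+\frac1{c'}=\frac{(c-1)(c'+1)}n\,\eta\le\frac n4\,\eta,\\
(1-\pi)N=\frac1c+\frac{p-\pi}a+\frac{1-\pi}{c'}\le\eta+p-\pi .
\end{gather*}
Since $\pi\ge R$ and $\pi(1-\pi)\ge R/2$, these give $N/G\le n/(4R^2)$ and $N/G\le2/R^2$, respectively. Hence $\delta\ge\delta_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hart}]
A union bound gives $\PP(\FH)\le2^nn(1-\delta_0^2)^{d/2}\le4^n(1-\delta_0^2)^{d/2}$. A probability is at most its square root, so $\PP(\FH)\le2^n(1-\delta_0^2)^{d/4}$. For (a), $R\le1/2$ gives
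\[
\frac1{\delta_0}\le n+\frac{n\sigma^2}{4R^2\tau^2}\le\frac{n(3\tau^2+\sigma^2)}{4R^2\tau^2}.
\]
For (b), $1/\delta_0\le\sigma^2+2\sigma^2/R^2\le9\sigma^2/(4R^2)$, so $\delta_0^2\ge R^4/(6\sigma^4)$.
\end{proof}

\section{The Constant in the Informal Statement}\label{app:constant}

\begin{proof}[Proof of Proposition~\ref{prop:constant}(a)]
There is no incorrect partition for $n=2$, so let $n\ge4$. Put $\varepsilon=1/(2\sigma^2)<1/(2n)\le1/8$ and $\omega=(1-\varepsilon^2)^{d/4}$. We may assume $\omega\le2^{-n}$, as the claim is otherwise trivial. It suffices to show that each incorrect partition is fixed with probability at most $9\omega$. We keep the notation of Appendix~\ref{app:hart}, with $\pi=1/2$.

\emph{Case $p>1/2$.} Here $c\ge2a+1$ and $c'(\frac12-p')=c(p-\frac12)\ge\frac12$. Therefore
\[
b:=\frac{cp^2}{c-1}=\Bigl(1-\frac ac\Bigr)\Bigl(1-\frac{a-1}{c-1}\Bigr)\ge\frac{(a+1)^2}{2a(2a+1)}=\frac14+\frac1{La},
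\qquad L=\frac83-\frac4{9a+6}>2,
\]
and
\[
G=\Bigl(b-\frac14\Bigr)+\frac b{c'}+\Bigl(\frac14-p'^2\Bigr)\ge\frac1{La}+\frac{1+p'}{2c'} .
\]
Since $2p'^2\le p'\le\sigma^2p'/c'$, we get $\sigma^2N+2p'^2\le L\sigma^2G$. Using $\sigma^2>n\ge2a+2$ in \eqref{eq:delta},
\[
1/\delta\le1+L\sigma^2\le\tfrac83\sigma^2+\tfrac19\le2.7\sigma^2 .
\]
Thus $\delta^2\ge0.54\,\varepsilon^2\ge-0.53\log(1-\varepsilon^2)$. The probability is at most $n\omega^{1.06}\le n2^{-0.06n}\omega\le9\omega$.

\emph{Case $p=1/2$.} Now $p'=1/2$ and $c$ is even. Put $k=c-1$, $W=\sum_{i\in C}\|x_i-\mu\|^2$ and $B=\|\mu-\mu'\|^2/h$. Averaging \eqref{eq:hartrule} over all of $C$ shows that $W/k\le B$ at a fixed point.

Take an orthonormal basis $w^1,\dots,w^k$ of the zero-sum weights supported on $C$, with $w^1$ equal to $\pm c^{-1/2}$ according to class. Then $W=\sum_j\|X_{w^j}\|^2$. By Lemma~\ref{lem:cov}, the $X_{w^j}$ and $(\mu-\mu')/\sqrt h$ are independent. All have variance $\sigma^2$, except that $\Var X_{w^1}=\sigma^2(1+c\varepsilon)$. Markov's inequality gives
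\[
\PP(W/k\le B)\le\EE\, e^{\varepsilon(B-W/k)/(2\sigma^2)}=\bigl((1-\varepsilon)\psi\bigr)^{-d/2},
\qquad\psi=\Bigl(1+\frac\varepsilon k\Bigr)^{k-1}\Bigl(1+\frac{\varepsilon(1+c\varepsilon)}k\Bigr).
\]
We have $2c\varepsilon+c^2\varepsilon^2\le9k/16$, because $c\varepsilon<1/4$ if $c=2$, and $c\varepsilon<1/2$ if $c\ge4$. By $\log(1+x)\ge x-x^2/2$ and $k\varepsilon<1/2$,
\[
\log\psi\ge\varepsilon+\varepsilon^2+\frac{\varepsilon^2(k-2c\varepsilon-c^2\varepsilon^2)}{2k^2}\ge\varepsilon+\varepsilon^2+\frac7{16}\varepsilon^3 .
\]
On the other hand, since $\varepsilon<1/8$,
\[
-\log(1-\varepsilon)-\frac12\log(1-\varepsilon^2)\le\varepsilon+\varepsilon^2+\frac{\varepsilon^3}3+\frac12\sum_{j\ge4}\varepsilon^j\le\varepsilon+\varepsilon^2+\frac{17}{42}\varepsilon^3\le\log\psi .
\]
So $(1-\varepsilon)\psi\ge(1-\varepsilon^2)^{-1/2}$, and the probability is at most $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constant}(b)]
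Fix a partition with $c=c'=n/2\ge6$. It is incorrect. Let $E\subseteq\FH$ be the event that it is a fixed point. Define a second law $\mathbb Q$ for the data by adding $\zeta/2$ to the samples of one cluster and $-\zeta/2$ to those of the other, where $\zeta\sim\mathcal N(0,3c^{-2}I_d)$ is independent of the data.

For a given sample, let $p$ and $p'$ be the shares of the opposite class in its own cluster and in the other cluster. The pair $(p,p')$ is $(1-1/c,1)$, $(1/c,0)$ or $(0,1/c)$. Under $\mathbb Q$, the left side of \eqref{eq:hartrule} minus the right side is a sum of $d$ i.i.d.\ terms with mean
\[
2\Bigl(\frac{c+1}{c-1}\,p^2-p'^2\Bigr)-\frac3{c^2}.
\]
This is negative in all three cases, so $\mathbb Q(E)\to1$ as $d\to\infty$ by the law of large numbers.

Under $\PP$, one coordinate of the data has a covariance matrix $\Sigma\succeq\sigma^2I_n$. Under $\mathbb Q$ it has covariance $\Sigma+3c^{-2}ww^{\top}$, where $w$ has entries $\pm1/2$. Put $\gamma=3c^{-2}w^\top\Sigma^{-1}w\le3/(n\sigma^2)$. The formula for the relative entropy of two Gaussians gives
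\[
\mathrm{KL}(\mathbb Q\,\|\,\PP)=\frac d2\bigl(\gamma-\log(1+\gamma)\bigr)\le\frac{d\gamma^2}4\le\frac{9d}{4n^2\sigma^4}.
\]
Jensen's inequality, applied on $E$ and on its complement, gives $\mathbb Q(E)\log(1/\PP(E))\le\mathrm{KL}(\mathbb Q\,\|\,\PP)+\log2$. Dividing by $d$ proves the lower bound. The last assertion follows because $(1-1/(4\sigma^4))^{d/4}\le e^{-d/(16\sigma^4)}$.
\end{proof}

\end{document}
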